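# A SHORT PROOF OF THE ERROR ESTIMATES FOR PARABOLIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

Casas, Clason and Kunisch proved convergence rates for a finite element approximation of an optimal control problem for the heat equation with measure-valued controls. We give a short proof of their result, for convex domains of dimension at most three and quasi-uniform spatial meshes. The implicit Euler iterates are joined by a curve that solves a differential equation with the original, unaveraged control. Testing this equation twice bounds the error of the state equation, and convexity transfers the bound to the control problem. The rates and the assumptions on the data are those of the original theorem. The only condition left on the time grid is $\tau\leqslant Ch^2$.

## 1 INTRODUCTION

We revisit the finite element analysis of the problem

$$\min_{u\in L^2(I,\mathcal M(\Omega))} J(u)=\frac12\|y-y_d\|^2_{L^2(\Omega_T)}+\alpha\|u\|_{L^2(\mathcal M)}, \tag{P}$$

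in which $I=[0,T]$ and the state $y$ solves

$$\begin{cases}\partial_t y-\Delta y=u&\text{in }\Omega_T=\Omega\times(0,T),\\ y=0&\text{on }\Gamma\times(0,T),\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}$$

The data are $\alpha>0$, $y_0\in L^2(\Omega)$ and $y_d\in L^2(\Omega_T)$. The domain $\Omega\subset\mathbb R^n$, $1\leqslant n\leqslant3$, is bounded and has boundary $\Gamma$. In sections 2 and 3 it is convex or of class $C^{1,1}$, and afterwards it is convex.

The measure norm in (P) favors controls with small spatial support. The problem was introduced in [Casas, Clason, and Kunisch 2013], cited below as [CCK]. There the state is discretized by linear elements on a quasi-uniform mesh of size $h$ and by implicit Euler steps of size at most $\tau$. Put

$$\kappa=1\ \text{ if } n\leqslant2,\qquad \kappa=\tfrac12\ \text{ if } n=3 .$$

The main result of [CCK] (Theorems 5.1 and 5.2, with Theorems 4.6 and 4.9) states that the discrete controls converge weakly-$\star$, the optimal states converge with order $h^{\kappa/2}$, and the optimal costs converge with order $h^\kappa$. It assumes a quasi-uniform time grid with $\tau$ comparable to $h^{\max\{n,2\}}$ and, for the rates, some extra integrability of $y_d$. Theorem 5.1 below has the same conclusions for every time grid with $\tau\leqslant Ch^2$, and uses the extra integrability only for the rate of the costs.

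The difficulty lies in the error estimate for the state equation. The proof in [CCK] needs a bound on the jumps of the discrete state and approximation properties of a space–time projection in $L^2(I,C_0(\Omega))$. We work instead with a single auxiliary function $w$, which passes through the Euler iterates and satisfies a discrete heat equation with source $u(t)$ at almost every time. Testing that equation with $\partial_tw$ gives stability, and testing it with the Ritz projection of the dual solution gives the error. Since $u$ is never averaged, no projection in time appears. The $W^{1,p}$ theory of (1.1), the compact embedding and the pair of variational inequalities used in [CCK] are not needed either. We quote only the duality of the control space, $L^2$ regularity for the heat equation, and textbook elliptic finite element estimates.

Several other works are close to ours. Parabolic equations with measure data are approximated in [Gong 2013], and pointwise controls in [Gong, Hinze, and Zhou 2014]. The state error can also be reached by applying the $O(\tau+h^2)$ estimate of [Meidner and Vexler 2008] to the adjoint equation, passing to the maximum norm with an inverse inequality, and transposing. That route rests on a complete parabolic error analysis, with a time-semidiscrete problem, discrete dual problems and temporal projections. None of these occurs here; see Remark 4.2. Finer techniques give sharper rates for related problems [Leykekhman and Vexler 2013; Kunisch, Pieper, and Vexler 2014], and we make no claim that the rates for (P) are optimal.

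The ingredients of our proof have precedents. Continuous reconstructions of time-stepping solutions are a standard tool of a posteriori analysis [Akrivis, Makridakis, and Nochetto 2006; Smears 2025]. Integrating the forcing exactly between grid points is familiar from the Euler–Maruyama method [Higham, Mao, and Stuart 2002]. Deriving the state error from the cost error follows the elliptic analysis of [Pieper and Vexler 2013], and the reduction to Dirac controls in § 4.3 is due to [CCK]. Our contribution is the a priori use of the reconstruction in § 4.2 and the shorter proof that results.

Section 2 fixes the spaces and solves the state equation. Section 3 treats (P) and includes the sparsity property for completeness. Section 4 introduces the discretization and contains the central estimate. The main theorem is stated and proved in section 5.

## 2 FUNCTION SPACES AND THE STATE EQUATION

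### 2.1 CONTROLS AND TEST FUNCTIONS

Let $C_0(\Omega)$ consist of the continuous functions on $\bar\Omega$ that vanish on $\Gamma$, with norm $\|\cdot\|_\infty$. Its dual is the space $\mathcal M(\Omega)$ of finite signed Borel measures. The controls are the weakly-$\star$ measurable maps $u:I\to\mathcal M(\Omega)$ with

$$\|u\|_{L^2(\mathcal M)}^2=\int_0^T\|u(t)\|_{\mathcal M}^2\,dt<\infty .$$

They form the dual of the separable space $L^2(I,C_0(\Omega))$ under the pairing $\langle u,z\rangle_T=\int_0^T\langle u(t),z(t)\rangle\,dt$; see [Edwards 1965, Theorem 8.20.3].

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $(\cdot,\cdot)_T$ and $\|\cdot\|_T$ for those of $L^2(\Omega_T)$. We also set $a(y,z)=(\nabla y,\nabla z)$ and

$$\mathcal Z=\{z\in H^1(I,L^2(\Omega))\cap L^2(I,H^2(\Omega)\cap H^1_0(\Omega)):z(T)=0\},\qquad Lz=-\partial_tz-\Delta z .$$

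The Dirichlet Laplacian on $\Omega$ is $H^2$-regular [Grisvard 1985, Chapters 2 and 3]. By the standard $L^2$ theory [Evans 2010, § 7.1.3], $L:\mathcal Z\to L^2(\Omega_T)$ is therefore bijective, and

$$\|\partial_tz\|_T+\|z\|_{L^2(I,H^2)}+\|z(0)\|_{H^1_0}\leqslant C\|Lz\|_T\qquad\forall z\in\mathcal Z. \tag{2.1}$$

As $n\leqslant3$, the space $\mathcal Z$ embeds continuously in $L^2(I,C_0(\Omega))$. It is dense there because it contains $C_c^\infty(\Omega_T)$.

### 2.2 SOLUTION OF THE STATE EQUATION

As in [CCK], a solution of (1.1) is a function $y\in L^2(\Omega_T)$ such that

$$(y,Lz)_T=\langle u,z\rangle_T+(y_0,z(0))\qquad\forall z\in\mathcal Z. \tag{2.2}$$

By (2.1), the right-hand side is a bounded linear functional of $Lz\in L^2(\Omega_T)$. The Riesz theorem thus gives a unique solution $y=Su$, with

$$\|Su\|_T\leqslant C\big(\|u\|_{L^2(\mathcal M)}+\|y_0\|\big). \tag{2.3}$$

From (2.2) we read off that $S$ is affine and sends weakly-$\star$ convergent sequences to weakly convergent ones. It is injective by the density of $\mathcal Z$.

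## 3 THE CONTINUOUS CONTROL PROBLEM

**Proposition 3.1.** *Problem* (P) *has a unique solution $\bar u$. With $\bar y=S\bar u$, every control $u$ satisfies*

$$\tfrac14\|Su-\bar y\|_T^2\leqslant J(u)-J(\bar u). \tag{3.1}$$

*Proof.* A minimizing sequence is bounded, so it has a weakly-$\star$ convergent subsequence, along which the states converge weakly. The limit $\bar u$ is a minimizer by lower semicontinuity of the two norms. The parallelogram law gives

$$J(\bar u)\leqslant J\big(\tfrac12(u+\bar u)\big)\leqslant\tfrac12J(u)+\tfrac12J(\bar u)-\tfrac18\|Su-\bar y\|_T^2 ,$$

which is (3.1). Uniqueness follows because $S$ is injective. □

The next statement is the sparsity result of [CCK, Theorems 3.2 and 3.3], proved by the usual inspection of an equality case. It is not used later.

**Proposition 3.2.** *Let $\bar\varphi\in\mathcal Z$ solve $L\bar\varphi=\bar y-y_d$. Then $\langle\bar u,\bar\varphi\rangle_T=-\alpha\|\bar u\|_{L^2(\mathcal M)}$ and $\|\bar\varphi\|_{L^2(C_0)}\leqslant\alpha$, with equality if $\bar u\neq0$. For almost every $t$, the positive and negative parts of $\bar u(t)$ satisfy*

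$$\operatorname{supp}\bar u^\pm(t)\subset\{x\in\Omega:\bar\varphi(x,t)=\mp\|\bar\varphi(t)\|_\infty\}.$$

*Proof.* For a control $v$ and $0<s<1$, optimality and (2.2) give

$$0\leqslant\langle v,\bar\varphi\rangle_T+\frac\alpha s\big(\|\bar u+sv\|_{L^2(\mathcal M)}-\|\bar u\|_{L^2(\mathcal M)}\big)+O(s).$$

Let $s\to0$. The triangle inequality yields $\|\bar\varphi\|_{L^2(C_0)}\leqslant\alpha$, and the choice $v=-\bar u$ yields the first inequality in

$$\alpha\|\bar u\|_{L^2(\mathcal M)}\leqslant-\langle\bar u,\bar\varphi\rangle_T\leqslant\int_0^T\|\bar u(t)\|_{\mathcal M}\|\bar\varphi(t)\|_\infty\,dt\leqslant\|\bar\varphi\|_{L^2(C_0)}\|\bar u\|_{L^2(\mathcal M)}\leqslant\alpha\|\bar u\|_{L^2(\mathcal M)}.$$

Hence equality holds throughout. In particular, for almost every $t$,

$$\int_\Omega\big(\|\bar\varphi(t)\|_\infty+\bar\varphi(t)\big)\,d\bar u^+(t)+\int_\Omega\big(\|\bar\varphi(t)\|_\infty-\bar\varphi(t)\big)\,d\bar u^-(t)=0 .$$

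Each integrand is continuous and nonnegative, so it vanishes on the support of its measure. □

## 4 DISCRETIZATION OF THE CONTROL PROBLEM

### 4.1 MESHES AND DISCRETE SPACES

From now on $\Omega$ is convex. The spatial meshes are those of [CCK]. They are conforming simplicial triangulations of subdomains $\Omega_h\subset\Omega$ with the following properties.

(i) Every element has diameter at most $h$ and contains a ball of radius $ch$, with $c>0$ independent of $h$.

(ii) The vertices on $\partial\Omega_h$ lie on $\Gamma$, and $\operatorname{dist}(x,\Gamma)\leqslant Ch^2$ for all $x\in\partial\Omega_h$.

By convexity, $\Omega\setminus\Omega_h$ then lies in a strip of width $O(h^2)$ along $\Gamma$, so $|\Omega\setminus\Omega_h|\leqslant Ch^2$. For $n=1$ we have $\Omega_h=\Omega$.

Let $x_j$ be the interior nodes and $e_j$ the corresponding hat functions, extended by zero to $\Omega$. Their span is $Y_h\subset H^1_0(\Omega)\cap C_0(\Omega)$. The Ritz projection $R_hz\in Y_h$ is defined by $a(R_hz,v)=a(z,v)$ for all $v\in Y_h$. We use the classical estimates

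$$h\|\nabla v\|+h^{n/2}\|v\|_\infty\leqslant C\|v\|\qquad\forall v\in Y_h, \tag{4.1}$$

$$\|z-R_hz\|+h^{n/2}\|z-R_hz\|_\infty\leqslant Ch^2\|z\|_{H^2}\qquad\forall z\in H^2(\Omega)\cap H_0^1(\Omega); \tag{4.2}$$

see [Ciarlet 1978, Chapter 3] and, for curved boundaries, [Raviart and Thomas 1983, § 5.2].

The usual proof of (4.2) applies when $\Omega_h\neq\Omega$. Indeed, on the strip both $\|\nabla z\|_{L^2}$ and $\sup|z|$ are at most $Ch\|z\|_{H^2}$, by the trace inequality and the embedding $H^2\subset C^{0,1/2}$. The nodal interpolant $\Pi_hz$ therefore keeps its orders $h$ in $H^1(\Omega)$ and $h^{2-n/2}$ in $L^\infty(\Omega)$. The Aubin–Nitsche argument gives the $L^2$ bound, and (4.1) applied to $R_hz-\Pi_hz$ gives the maximum norm bound.

The time grid $0=t_0<\dots<t_N=T$ is arbitrary. We put $I_k=(t_{k-1},t_k]$, $\tau_k=t_k-t_{k-1}$, $\tau=\max_k\tau_k$ and $\sigma=(\tau,h)$, and write $\chi_k$ for the indicator function of $I_k$. Constants $C$ never depend on $h$ or on the time grid.

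### 4.2 THE DISCRETE STATE EQUATION

Fix $y_{0,h}\in Y_h$ with

$$\|y_0-y_{0,h}\|_{H^{-1}}\leqslant Ch\|y_0\|, \tag{4.3}$$

for example the $L^2$ projection of $y_0$. The discrete state of a control $u$ is $S_\sigma u=y_\sigma=\sum_k\chi_ky_{k,h}$, where $y_{k,h}\in Y_h$ solves

$$(y_{k,h}-y_{k-1,h},v)+\tau_k\,a(y_{k,h},v)=\int_{I_k}\langle u(t),v\rangle\,dt\qquad\forall v\in Y_h,\quad 1\leqslant k\leqslant N. \tag{4.4}$$

**Theorem 4.1.** *Let $\Omega$ be convex and assume* (i), (ii) *and* (4.3). *For every time grid and every $u\in L^2(I,\mathcal M(\Omega))$,*

$$\|Su-S_\sigma u\|_T\leqslant C(h^2+\tau)\big(h^{-n/2}\|u\|_{L^2(\mathcal M)}+h^{-1}\|y_0\|\big), \tag{4.5}$$

*with $C$ independent of $u$ and $y_0$. In particular, if $\tau\leqslant Ch^2$, then*

$$\|Su-S_\sigma u\|_T\leqslant Ch^\kappa\big(\|u\|_{L^2(\mathcal M)}+\|y_0\|\big). \tag{4.6}$$

*Proof.* Write $y=Su$, $y_\sigma=S_\sigma u$ and $D=h^{-n/2}\|u\|_{L^2(\mathcal M)}+h^{-1}\|y_0\|$. Define $w\in H^1(I,Y_h)$ by $w(0)=y_{0,h}$ and

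$$(\partial_tw(t),v)+a(y_\sigma(t),v)=\langle u(t),v\rangle\qquad\forall v\in Y_h,\ \text{for a.e. }t. \tag{4.7}$$

Since $y_\sigma$ is known, this prescribes $\partial_tw\in L^2(I,Y_h)$ explicitly. Integrating (4.7) over $I_k$ and comparing with (4.4), we find $w(t_k)=y_{k,h}$ for every $k$. Thus $y_\sigma(t)-w(t)=\int_t^{t_k}\partial_tw\,ds$ on $I_k$, and the Cauchy–Schwarz inequality gives

$$\|y_\sigma-w\|_T\leqslant\tau\|\partial_tw\|_T. \tag{4.8}$$

*First test: $v=\partial_tw(t)$.* Integrating in time and using (4.1), we obtain

$$\|\partial_tw\|_T^2+\sum_{k=1}^Na(y_{k,h},y_{k,h}-y_{k-1,h})=\langle u,\partial_tw\rangle_T\leqslant Ch^{-n/2}\|u\|_{L^2(\mathcal M)}\|\partial_tw\|_T .$$

The $k$th summand is at least $\frac12\|\nabla y_{k,h}\|^2-\frac12\|\nabla y_{k-1,h}\|^2$, so the sum is at least $-\frac12\|\nabla y_{0,h}\|^2$. Moreover, by (4.3) and (4.1),

$$\|y_{0,h}\|^2=(y_{0,h}-y_0,y_{0,h})+(y_0,y_{0,h})\leqslant C\|y_0\|\,\|y_{0,h}\|,$$

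whence $\|\nabla y_{0,h}\|\leqslant Ch^{-1}\|y_0\|$. Young's inequality now gives

$$\|\partial_tw\|_T\leqslant CD. \tag{4.9}$$

*Second test: $v=R_hz(t)$, with $z\in\mathcal Z$.* Since $(y_\sigma,-\Delta z)=a(y_\sigma,z)=a(y_\sigma,R_hz)$ for almost every $t$, equation (4.7) gives

$$(y_\sigma,-\Delta z)_T=\langle u,R_hz\rangle_T-(\partial_tw,R_hz)_T .$$

Writing $y_\sigma=w+(y_\sigma-w)$ and integrating the first part by parts in time, we also have

$$(y_\sigma,-\partial_tz)_T=(\partial_tw,z)_T+(y_{0,h},z(0))-(y_\sigma-w,\partial_tz)_T .$$

Subtracting both identities from (2.2) leaves

$$\begin{aligned}(y-y_\sigma,Lz)_T={}&\langle u,z-R_hz\rangle_T-(\partial_tw,z-R_hz)_T\\&+(y_\sigma-w,\partial_tz)_T+(y_0-y_{0,h},z(0)).\end{aligned} \tag{4.10}$$

We estimate the first term by (4.2), the second by (4.2) and (4.9), the third by (4.8) and (4.9), and the fourth by (4.3). Together with (2.1) this gives

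$$|(y-y_\sigma,Lz)_T|\leqslant C\big(h^{2-n/2}\|u\|_{L^2(\mathcal M)}+h^2D+\tau D+h\|y_0\|\big)\|Lz\|_T\leqslant C(h^2+\tau)D\,\|Lz\|_T .$$

The choice $Lz=y-y_\sigma$ proves (4.5). Estimate (4.6) follows because $\kappa=\min\{1,2-n/2\}$ and $h\leqslant\operatorname{diam}\Omega$. □

**Remark 4.2.** The piecewise affine interpolant of the $y_{k,h}$ satisfies (4.7) only with $u$ replaced by its time averages. It would leave an extra term in (4.10), whose estimate requires control of the time oscillation of $R_hz$ in the maximum norm. The choice of $w$ removes that term.

The measure enters the proof only through the bounds for $\langle u,\partial_tw\rangle_T$ and $\langle u,z-R_hz\rangle_T$. If $u\in L^2(\Omega_T)$ and $y_0=0$, one can bound these in $L^2$ instead and obtain the classical estimate $\|y-y_\sigma\|_T\leqslant C(h^2+\tau)\|u\|_T$. Measure data thus require no step beyond those needed for square-integrable data.

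### 4.3 THE DISCRETE CONTROL PROBLEM

With $\Omega_{hT}=\Omega_h\times(0,T)$, the discrete problem is

$$\min_{u\in L^2(I,\mathcal M(\Omega))}J_\sigma(u)=\frac12\|S_\sigma u-y_d\|^2_{L^2(\Omega_{hT})}+\alpha\|u\|_{L^2(\mathcal M)}. \tag{P$_\sigma$}$$

Let $\mathcal U_\sigma$ be the span of the controls $\chi_k\delta_{x_j}$.

**Proposition 4.3.** *Exactly one element $\bar u_\sigma\in\mathcal U_\sigma$ solves* (P$_\sigma$).

*Proof.* The scheme (4.4) depends on $u$ only through the numbers $u_{kj}=\tau_k^{-1}\int_{I_k}\langle u(t),e_j\rangle\,dt$. The control $u_\sigma=\sum_{k,j}u_{kj}\chi_k\delta_{x_j}$ has the same numbers, hence the same discrete state. Since $e_j\geqslant0$ and $\sum_je_j\leqslant1$,

$$\|u_\sigma\|_{L^2(\mathcal M)}^2=\sum_k\tau_k\Big(\sum_j|u_{kj}|\Big)^2\leqslant\sum_k\frac1{\tau_k}\Big(\int_{I_k}\|u(t)\|_{\mathcal M}\,dt\Big)^2\leqslant\|u\|_{L^2(\mathcal M)}^2 .$$

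So $J_\sigma(u_\sigma)\leqslant J_\sigma(u)$, and it suffices to minimize over the finite-dimensional space $\mathcal U_\sigma$. There $J_\sigma$ is continuous and coercive. It is also strictly convex, because (4.4) with $v=e_j$ recovers $u_{kj}$ from the state. □

## 5 ERROR ESTIMATES

Let $\bar y_\sigma=S_\sigma\bar u_\sigma$.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^n$, $n\leqslant3$, be bounded and convex, and let $y_0\in L^2(\Omega)$ and $y_d\in L^2(\Omega_T)$. Assume* (i), (ii), (4.3) *and $\tau\leqslant Ch^2$. Then*

$$\|\bar y-\bar y_\sigma\|_{L^2(\Omega_T)}+\Big|\|\bar u\|_{L^2(\mathcal M)}-\|\bar u_\sigma\|_{L^2(\mathcal M)}\Big|\leqslant Ch^{\kappa/2}. \tag{5.1}$$

*As $h\to0$, we have $\bar u_\sigma\overset{*}{\rightharpoonup}\bar u$ in $L^2(I,\mathcal M(\Omega))$ and $J_\sigma(\bar u_\sigma)\to J(\bar u)$. If moreover $y_d\in L^2(I,L^r(\Omega))$, where $r=2,\,4,\,\frac83$ for $n=1,\,2,\,3$ respectively, then*

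$$|J(\bar u)-J_\sigma(\bar u_\sigma)|\leqslant Ch^\kappa. \tag{5.2}$$

*Proof.* Discrete states vanish outside $\Omega_{hT}$. Therefore

$$\hat J_\sigma(u):=\tfrac12\|S_\sigma u-y_d\|_T^2+\alpha\|u\|_{L^2(\mathcal M)}=J_\sigma(u)+d_h,\qquad d_h:=\tfrac12\|y_d\|^2_{L^2(\Omega_T\setminus\Omega_{hT})},$$

and $\bar u_\sigma$ also minimizes $\hat J_\sigma$. By (2.3) and (4.6), $\alpha\|\bar u_\sigma\|_{L^2(\mathcal M)}\leqslant\hat J_\sigma(0)\leqslant C$. Hence one fixed ball contains $\bar u$ and all $\bar u_\sigma$. On this ball, the same two estimates give

$$|J(u)-\hat J_\sigma(u)|\leqslant\tfrac12\|Su-S_\sigma u\|_T\,\|Su+S_\sigma u-2y_d\|_T\leqslant Ch^\kappa=:\varepsilon .$$

By the optimality of $\bar u$ and of $\bar u_\sigma$,

$$J(\bar u)\leqslant J(\bar u_\sigma)\leqslant\hat J_\sigma(\bar u_\sigma)+\varepsilon\leqslant\hat J_\sigma(\bar u)+\varepsilon\leqslant J(\bar u)+2\varepsilon .$$

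This chain and (3.1) show that

$$|J(\bar u)-\hat J_\sigma(\bar u_\sigma)|\leqslant\varepsilon,\qquad\|S\bar u_\sigma-\bar y\|_T^2\leqslant8\varepsilon. \tag{5.3}$$

All assertions follow from (5.3).

*States and norms.* By (4.6), $\|\bar y_\sigma-S\bar u_\sigma\|_T\leqslant Ch^\kappa$, so $\|\bar y-\bar y_\sigma\|_T\leqslant Ch^{\kappa/2}$. The tracking terms of $J(\bar u)$ and $\hat J_\sigma(\bar u_\sigma)$ then differ by at most $Ch^{\kappa/2}$. By the first bound in (5.3), so do the control terms. This proves (5.1).

*Controls.* For $z\in\mathcal Z$, (2.2) and (5.3) give $\langle\bar u_\sigma-\bar u,z\rangle_T=(S\bar u_\sigma-\bar y,Lz)_T\to0$. The $\bar u_\sigma$ are bounded and $\mathcal Z$ is dense in the predual, so $\bar u_\sigma\overset{*}{\rightharpoonup}\bar u$.

*Costs.* We have $|J(\bar u)-J_\sigma(\bar u_\sigma)|\leqslant\varepsilon+d_h$, and $d_h\to0$ because $|\Omega\setminus\Omega_h|\to0$. For $n=1$, $d_h=0$. For $n=2,3$, the additional assumption and Hölder's inequality give

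$$d_h\leqslant\tfrac12|\Omega\setminus\Omega_h|^{1-2/r}\|y_d\|^2_{L^2(I,L^r)}\leqslant Ch^{2-4/r}=Ch^\kappa .$$

This proves (5.2). □

## 6 CONCLUSION

The convergence theorem of Casas, Clason and Kunisch follows from the energy bound (4.9), the identity (4.10), and a comparison of two convex functionals. On convex domains with quasi-uniform spatial meshes, it holds for every time grid with $\tau\leqslant Ch^2$. No lower bound on the time steps is needed, and in three dimensions the restriction $\tau\leqslant Ch^3$ disappears.
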